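# The Size of Multiplicative Coresets for Data-Independent Neural Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-independent pruning replaces a layer by a reweighted subset of its neurons that is accurate on every input of bounded norm. Mussay et al. (2020) proved that multiplicative accuracy is impossible for ReLU, and gave additive guarantees for six activation functions. Their impossibility theorem does not cover the four of these that are strictly positive.

We determine how far multiplicative pruning can go for these activations. Let $d$ be the dimension and $R$ the product of the norm bounds on neurons and inputs. For sigmoid and softplus, at any fixed relative error, the worst-case number of neurons that must be kept is
$$\min_{0\le\tau<1}e^{(1-\tau)R/2}(1-\tau^2)^{-d/2},$$
up to a fixed power of the logarithm of this number. The result holds simultaneously for all $d\ge2$ and $R\ge1$. The formula has order $R^{d/2}$ in fixed dimension and $e^{R/2}$ in high dimension. In unrestricted dimension, we also determine the size up to a polynomial in $R$ for every monotone activation with a Lipschitz logarithm.

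## 1 Introduction

A layer with incoming weight vectors $P\subset\mathbb R^d$ passes the value
$$z(x)=\sum_{p\in P}w(p)\phi(p^Tx)$$
to a neuron of the next layer. Suppose that $\|p\|\le\alpha$ and $\|x\|\le\beta$, and put $R=\alpha\beta$. Mussay et al. (2020) take as their ideal a small reweighted subset of $P$ that preserves $z(x)$ within a factor $1\pm\varepsilon$ for every such $x$. Unlike an additive guarantee, this remains informative when all neurons respond weakly.

Their Theorem 6 rules out this ideal when $\phi$ vanishes exactly on $(-\infty,0]$, and their positive results use additive error. However, sigmoid, softplus, soft-clipping and the exponential never vanish. For them multiplicative coresets exist, and the question is their size.

Two upper bounds are immediate at fixed $\varepsilon$. Merging nearby neurons leaves $O(R)^d$ of them. Sampling in proportion to $w$ costs about $\phi(R)/\phi(-R)$ samples, which is $e^R$ for the sigmoid. We show that the truth is the square root of the first bound in fixed dimension and the square root of the second in high dimension. We also find the whole transition between them.

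**Our Contributions:** Define
$$K_d(T)=\min_{0\le\tau<1}e^{(1-\tau)T}(1-\tau^2)^{-d/2}.\tag{1}$$

- We construct sigmoid and softplus layers with nearly $K_d(R/2)$ neurons from which no neuron can be removed (Theorem 3).
- We prove that every such layer with positive outgoing weights can be pruned to nearly $K_d(R/2)$ neurons (Theorem 4).
- For general monotone activations in unrestricted dimension, we show that the size is governed by $\max_{|r|\le R}\phi(r)/\phi((r-R)/2)$ (Theorem 5).

Table 1 gives the outcome for each activation considered by Mussay et al.

## 2 Related Work

### 2.1 Coresets

We use the sensitivity framework of Langberg and Schulman (2010) and Feldman and Langberg (2011).

**Logistic and sigmoid losses:** Softplus is the logistic loss, so the closest results come from classification. Huggins et al. (2016) give lower bounds on its total sensitivity, and upper bounds that depend on how well the points cluster. For unbounded queries, small coresets do not exist (Munteanu et al., 2018; Tolochinsky et al., 2022).

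Positive results therefore assume a bounded complexity measure of the data (Munteanu et al., 2018; Mai et al., 2021) or add a regularizer to the sum (Tolochinsky et al., 2022; Alishahi and Phillips, 2024; Alishahi et al., 2026). A regularizer permits an error much larger than $z(x)$ where $z(x)$ is small. To our knowledge, matching bounds for the sum itself, under norm constraints alone, were not known.

**Exponential kernels:** Tukan et al. (2023) give multiplicative coresets for Gaussian units with bounded queries. Liberty et al. (2026) and Chen et al. (2026) study the exponential kernel in attention. For that kernel, translating $P$ multiplies all summands by the same factor, so the points can be recentred. Sigmoid and softplus lack this symmetry, and their answer is different.

**Origins of the tools:** Our lower bound combines a common offset, as in the examples of Huggins et al., Tolochinsky et al. and Mussay et al., with random patterns like those in exponential associative memories (Lucibello and Mézard, 2024). The midpoint map below is Minty's (1962) parametrization of monotone sets. A related map underlies Dudley's (1974) approximation of convex bodies. Bounding energy through positive definiteness is classical; see Cohn and Kumar (2007).

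### 2.2 Model Compression

Baykal et al. (2019) obtain relative error for most inputs from a given distribution. Mussay et al. (2020) obtain additive error for all bounded inputs. Tukan et al. (2022) relax the assumptions on the weights, with bounds that involve a complexity measure of the layer. We require relative error for all bounded inputs and all bounded layers.

## 3 Method

### 3.1 Multiplicative Coreset for Neural Pruning

Rescaling $p$ and $x$ by reciprocal factors, we assume throughout that $\alpha=\beta=\sqrt R$. The algorithm is standard sensitivity sampling, and our task is to find the sample size it needs.

> **Algorithm 1.** Input: a weighted set $(P,w)$ and a sample size $m$.
>
> 1. Set $s(p)=\max_{\|x\|\le\sqrt R}w(p)\phi(p^Tx)/z(x)$ and $\mathrm{pr}(p)=s(p)/\sum_q s(q)$.
> 2. Draw $m$ independent points from $\mathrm{pr}$. Starting from $u=0$, add $w(p)/(m\,\mathrm{pr}(p))$ to $u(p)$ whenever $p$ is drawn.
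> 3. Return the set $C$ of drawn points and the weights $u$.

The intuition is as follows. Pair each neuron $p$ with an input $x$ on which its share is largest, and consider the midpoint $(p+x)/2$. In the exponential tail of $\phi$, two neurons can each dominate the other only if their midpoints are far apart. Their interference is measured by a Gaussian kernel, and $K_d(T)$ counts how many weakly interfering points fit in a ball of radius $\sqrt T$. The tail requires $p^Tx\le0$, which confines the midpoint to radius $\sqrt{R/2}$.

The main difficulty is the bend of $\phi$ at zero. Across the bend, this comparison works only for inputs with similar values of $z$. Grouping by those values loses a factor of $R$, which would change the exponent in fixed dimension. Lemma 10 avoids the loss by shifting the midpoints and surrounding them with thin discs.

### 3.2 Preliminaries

Let $\mathbb B_r$ be the Euclidean ball of radius $r$ about the origin. A *weighted set* is a finite $P\subset\mathbb B_{\sqrt R}$ with weights $w(p)>0$. Its *total sensitivity* is $\sum_p s(p)$, with $s$ as in Algorithm 1.

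**Definition 1 (coreset).** A pair $(C,u)$ with $C\subseteq P$ and $u:C\to\mathbb R$ is an *$\varepsilon$-coreset* if
$$\Big|z(x)-\sum_{p\in C}u(p)\phi(p^Tx)\Big|\le\varepsilon z(x)\qquad\text{for all }x\in\mathbb B_{\sqrt R}.$$

Our lower bounds allow $u$ to have either sign. Our upper bounds produce positive $u$.

**Definition 2 (activations).** A function $\phi:\mathbb R\to(0,\infty)$ is *regular* if it is non-decreasing and $\log\phi$ is 1-Lipschitz. A regular $\phi$ is a *soft threshold* if $A^{-1}\le\phi/\phi_\kappa\le A$ for some $A\ge1$ and $\kappa\in[0,1]$, where
$$\phi_\kappa(v)=e^v\quad(v\le0),\qquad \phi_\kappa(v)=(1+v)^\kappa\quad(v\ge0).$$

The sigmoid $\sigma$ and softplus are soft thresholds with $A=2$, and with $\kappa=0$ and $\kappa=1$ respectively. Soft-clipping with sharpness $a$ equals $\psi(av)$, where $\psi(v)=a^{-1}\int_0^a\sigma(v-b)\,db$ is a soft threshold. Implied constants below depend at most on $A$.

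### 3.3 Main Theoretical Results

Let $d\ge2$, $R\ge1$ and $\varepsilon\in(0,1)$, and write
$$K=K_d(R/2),\qquad L=2+\log K.$$

**Theorem 3 (A layer that cannot be pruned).** Let $\phi$ be a soft threshold. There is a weighted set in $\mathbb R^d$ with
$$n=\Omega\big((1-\varepsilon)K/L^2\big)$$
points for which every $\varepsilon$-coreset has $C=P$. Moreover, any encoding of layers from which $z$ can be recovered within $1\pm\varepsilon$ on all of $\mathbb B_{\sqrt R}$ needs $\Omega(n)$ bits on some subset of this weighted set.

The proof is in Appendix A.2. The next theorem shows that the example is extremal up to a power of $L$.

**Theorem 4 (Matching upper bound).** Let $\phi$ be a soft threshold. Every weighted set in $\mathbb R^d$ has total sensitivity $O(KL^{10})$. For some
$$m=O\big(KL^{12}\varepsilon^{-2}\log^3(2/\varepsilon)\big),$$
Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1/2$.

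The proof is in Appendices A.3 and A.4. For fixed $d$ we have $K\sim(eR/2d)^{d/2}$ as $R\to\infty$. For $d\ge R^2$ we have $K=\Theta(e^{R/2})$. Between these regimes, $R=d$ gives $\log K\approx0.387d$.

In unrestricted dimension, the assumption on the shape of $\phi$ can be dropped.

**Theorem 5 (Every regular activation).** Let $\phi$ be regular, and put
$$D=\max_{|r|\le R}\frac{\phi(r)}{\phi((r-R)/2)}.$$
In every dimension, every weighted set has an $\varepsilon$-coreset of size $O(DR^8\varepsilon^{-2}\log^3(2/\varepsilon))$. In sufficiently high dimension, there is a set of at least $(1-\varepsilon)D/2$ points with unit weights for which every $\varepsilon$-coreset has $C=P$.

The proof is in Appendix A.5.

| Activation | All $d$ | Fixed $d$ | $d\ge R^2$ |
|---|---|---|---|
| Sigmoid, softplus | $K_d(R/2)$ | $R^{d/2}$ | $e^{R/2}$ |
| Soft-clipping, fixed sharpness $a$ | $K_d(aR/2)$ | $R^{d/2}$ | $e^{aR/2}$ |
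| $e^{-v}$ (Appendix A.6) | $K_d(R)$ | $R^{d/2}$ | $e^R$ |
| ReLU, binary, $d\ge3$ (example of Mussay et al.) | unbounded | unbounded | unbounded |

*Table 1: Worst-case coreset size at fixed $\varepsilon$, up to factors polylogarithmic in the entry.*

### 3.4 From One Neuron to a Whole Layer

**Corollary 6.** Let $\phi$ and $m$ be as in Theorem 4, and let $w_1,\dots,w_k:P\to\mathbb R$ have arbitrary signs. There are $C\subseteq P$ with $|C|\le2km$ and weights $u_1,\dots,u_k$ such that, for all $l\le k$ and $x\in\mathbb B_{\sqrt R}$,
$$\Big|\sum_{p\in P}w_l(p)\phi(p^Tx)-\sum_{p\in C}u_l(p)\phi(p^Tx)\Big|\le\varepsilon\sum_{p\in P}|w_l(p)|\phi(p^Tx).$$

To see this, apply Theorem 4 to the positive and negative parts of each $w_l$ and take the union.

## 4 Conclusion

Multiplicative pruning is possible for every strictly positive activation considered by Mussay et al. At fixed accuracy, formula (1) gives its worst-case cost for all dimensions and norm bounds, up to logarithmic factors. We have not determined the optimal dependence on $\varepsilon$ as $\varepsilon\to0$, or on $k$ in Corollary 6. Our results concern size only: step 1 of Algorithm 1 is a non-convex problem, and we claim no running time for it.

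## References

- M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
- M. Alishahi, J. M. Phillips. No dimensional sampling coresets for classification. arXiv:2402.05280, 2024.
- C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. ICLR, 2019.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. J. Amer. Math. Soc., 2007.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
- D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC, 2011.
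- J. Huggins, T. Campbell, T. Broderick. Coresets for scalable Bayesian logistic regression. NeurIPS, 2016.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- C. Lucibello, M. Mézard. The exponential capacity of dense associative memories. Phys. Rev. Lett., 2024.
- T. Mai, A. B. Rao, C. Musco. Coresets for classification – simplified and strengthened. NeurIPS, 2021.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
- A. Munteanu, C. Schwiegelshohn, C. Sohler, D. Woodruff. On coresets for logistic regression. NeurIPS, 2018.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, D. Feldman. Data-independent neural pruning via coresets. ICLR, 2020. arXiv:1907.04018.
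- M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.
- E. Tolochinsky, I. Jubran, D. Feldman. Generic coreset for scalable learning of monotonic kernels: logistic regression, sigmoid and more. ICML, 2022. arXiv:1802.07382.
- M. Tukan, L. Mualem, A. Maalouf. Pruning neural networks via coresets and convex geometry: towards no assumptions. NeurIPS, 2022.
- M. Tukan, S. Zhou, A. Maalouf, D. Rus, V. Braverman, D. Feldman. Provable data subset selection for efficient neural network training. ICML, 2023.

## A Appendix

### A.1 The Function $K_d$ and Gaussian Energy

The function $K_d(T)$ is non-decreasing in $d$ and $T$. Its logarithm is a minimum of affine functions of $T$, so it is concave, and it vanishes at $T=0$. From $1-\tau^2\le2(1-\tau)$ and $-\log(1-\tau^2)\ge\tau^2$ we get
$$K_d(T)\ge(eT/d)^{d/2},\qquad \log K_d(T)\ge\min\{T/2,d/8\},\qquad T-\frac{T^2}{2d}\le\log K_d(T)\le T.\tag{2}$$
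The choice $1-\tau=d/(2T)$ shows that the first bound is asymptotically exact for fixed $d$. Since $K\ge K_2(R/2)$, (2) also gives
$$\min\{d,R\}+\log R=O(L).\tag{3}$$

Let $g(y,y')=e^{-\|y-y'\|^2/2}$. For a probability measure $\nu$, let $\mathcal E(\nu)=\iint g\,d\nu\,d\nu$.

**Lemma 7.** Let $d\ge1$ and $T>0$. Every probability measure $\nu$ on $\mathbb B_{\sqrt T}\subset\mathbb R^d$ has $\mathcal E(\nu)\ge1/K_d(T)$. Some such measure has $\mathcal E(\nu)=O\big((1+\log K_d(T))/K_d(T)\big)$.

*Proof.* The minimizer $\tau$ in (1) satisfies $\tau/(1-\tau^2)=T/d$. Let $\nu_0=N(0,\frac{\tau}{1-\tau}I)$. Gaussian integration gives
$$\int g(y,y')\,d\nu_0(y')=(1-\tau)^{d/2}e^{-(1-\tau)\|y\|^2/2},\qquad \mathcal E(\nu_0)=\Big(\frac{1-\tau}{1+\tau}\Big)^{d/2}.$$
Since $g$ is positive definite, Cauchy–Schwarz yields $\mathcal E(\nu)\mathcal E(\nu_0)\ge(1-\tau)^de^{-(1-\tau)T}$. This is the first claim.

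For the second claim, let $\nu$ be $\nu_0$ conditioned on the ball. The density of $\nu_0$ with respect to $N(0,\frac Td I)$ is $(1+\tau)^{-d/2}e^{(1-\tau)\|y\|^2/2}$. As $(1-\tau)T/d\le\tau$,
$$\nu_0(\mathbb B_{\sqrt T})\ge q\,(1+\tau)^{-d/2}e^{(1-\tau)T/2-1/2},\qquad q=\Pr[d-1/\tau\le\chi_d^2\le d].$$
Hence $\mathcal E(\nu)\le\mathcal E(\nu_0)/\nu_0(\mathbb B_{\sqrt T})^2\le e/(q^2K_d(T))$. By Stirling's formula, the $\chi_d^2$ density is $\Omega(d^{-1/2})$ on $[d-\sqrt d/2,d]$. Thus $q^{-2}=O(1+\tau^2d)$. Finally, $\tau^2d\le2\log K_d(T)$. ∎

### A.2 Proof of Theorem 3

Put $\gamma=(1-\varepsilon)/2$, so that $(1+\varepsilon)\gamma<1-\varepsilon$.

**Lemma 8.** Suppose that points $p_1,\dots,p_n$, weights $w_i>0$ and inputs $x_i\in\mathbb B_{\sqrt R}$ satisfy
$$\sum_{j\ne i}w_j\phi(p_j^Tx_i)\le\gamma\,w_i\phi(p_i^Tx_i)\qquad\text{for all }i.$$
Then every $\varepsilon$-coreset contains all $n$ points. Also, no function approximates the sums of two different subsets within $1\pm\varepsilon$.

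*Proof.* Write $M_i=w_i\phi(p_i^Tx_i)$, and extend $u$ by zero outside $C$. Choose $i$ to maximize $|u(p_i)/w_i-1|$. If $C\ne P$, this maximum is at least 1, so the error at $x_i$ is at least $(1-\gamma)M_i$. This exceeds $\varepsilon(1+\gamma)M_i\ge\varepsilon z(x_i)$.

At $x_i$, a subset containing $p_i$ has sum at least $M_i$, and a subset omitting it has sum at most $\gamma M_i$. Their ranges of permitted approximations are disjoint. ∎

**A measure of small energy.** Let
$$T=R/2,\qquad T'=(1-1/L)T,\qquad \ell=\sqrt T/(3L).$$
Let $\nu$ be the product of the measure from Lemma 7 on $\mathbb B_{\sqrt{T'}}\subset\mathbb R^{d-1}$ and the uniform measure on $[-\ell,\ell]$.

The minimizer for $K_{d-1}(T')$ satisfies $(1-\tau^2)^{-1}=1+\tau T'/(d-1)\le1+T$. Together with concavity of $\log K_d$, this gives
$$\sqrt{1+T}\,K_{d-1}(T')\ge K_d(T')\ge K^{1-1/L}\ge K/e.$$
The uniform factor has energy at most $\sqrt{2\pi}/(2\ell)=O(L/\sqrt{1+T})$. Energies multiply under products, so $\mathcal E(\nu)=O(L^2/K)$.

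**Choosing the points.** Draw $N=\lceil\gamma/(2A^2\mathcal E(\nu))\rceil$ independent points $y_i$ from $\nu$. By Markov's inequality, each $i$ satisfies
$$\sum_{j\ne i}g(y_i,y_j)\le\gamma/A^2\tag{4}$$
with probability at least $1/2$. Fix an outcome in which at least $N/2$ indices do, and keep only those. The points kept are distinct, because $\gamma/A^2<1$.

**The layer.** With $o=\sqrt T e_d$, set
$$p_i=y_i+o,\qquad x_i=y_i-o,\qquad w_i=\exp(o^Ty_i-\|y_i\|^2/2).$$
Both $\|p_i\|^2$ and $\|x_i\|^2$ are at most $T'+(\sqrt T+\ell)^2\le R$. Also $p_i^Tx_i=\|y_i\|^2-T\le0$. Since $\phi(v)\le Ae^v$ everywhere and $\phi(v)\ge e^v/A$ for $v\le0$,
$$\frac{w_j\phi(p_j^Tx_i)}{w_i\phi(p_i^Tx_i)}\le A^2\frac{w_je^{p_j^Tx_i}}{w_ie^{p_i^Tx_i}}=A^2g(y_i,y_j).$$
By (4), Lemma 8 applies with $n\ge N/2=\Omega((1-\varepsilon)K/L^2)$. The $2^n$ subsets need distinct encodings, which gives the bound on bits. ∎

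### A.3 Proof of Theorem 4: Total Sensitivity

Replacing $\phi$ by $\phi_\kappa$ changes each sensitivity by a factor of at most $A^2$, so assume $\phi=\phi_\kappa$.

**Configurations.** A *configuration* is a finite family $(p_i,x_i,w_i)$ with $p_i,x_i\in\mathbb B_{\sqrt R}$ and $w_i>0$. Define
$$a_{ij}=x_i^Tp_j,\qquad r_i=a_{ii},\qquad Z_i=\sum_jw_j\phi(a_{ij}),\qquad s_i=\frac{w_i\phi(r_i)}{Z_i},$$
and write $s(I)=\sum_{i\in I}s_i$. It suffices to bound $\sum_is_i$ over all configurations, since $x_i$ may be chosen to attain $s(p_i)$. The numbers $\log Z_i$ lie in an interval of length $2R$.

Put
$$G_{ij}=\frac{Z_j\,\phi(a_{ij})}{Z_i\,\phi(r_j)},\qquad \Gamma_{ij}=\max\{G_{ij},G_{ji}\}.$$
The factors $Z_i,Z_j$ cancel in $G_{ij}G_{ji}$. Since $\sum_js_jG_{ij}=1$, every index set $I$ satisfies
$$\sum_{i,j\in I}s_is_j\Gamma_{ij}\le2s(I).\tag{5}$$
By Lemma 7, if $\Gamma_{ij}\ge b\,g(v_i,v_j)$ on $I$ for some $b>0$ and points $v_i\in\mathbb B_{\sqrt{R/2}}$, then
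$$s(I)\le2K/b.\tag{6}$$

We have $r_i+r_j-a_{ij}-a_{ji}=(p_i-p_j)^T(x_i-x_j)$. The inequality $v^Tv'\le\|v+v'\|^2/4$ therefore shows that the midpoints $y_i=(p_i+x_i)/2$ satisfy
$$a_{ij}+a_{ji}\ge r_i+r_j-\|y_i-y_j\|^2,\qquad\text{and also}\quad \|y_i\|^2\le(R+r_i)/2.\tag{7}$$

**Lemma 9 (Coarse bounds).** In every configuration:

- (a) $s(\{i:r_i\le-h\})=O\big((1+\frac R{1+h})K\big)$ for $h\ge0$.
- (b) $s(\{i:r_i\ge0\})=O(R^2K)$.
- (c) $s(\{i:r_i\ge h\})=O\big(\frac{R^2}h(25R/h)^{d/2}\big)$ for $1\le h\le R$.

In particular, $\sum_is_i=O(R^2K)$.

*Proof.* (a) Split the indices by the value of $\lfloor\log Z_i/(1+h)\rfloor$, and take $i,j$ in one part. Their midpoints lie in $\mathbb B_{\sqrt{R/2}}$. If $a_{ij},a_{ji}\le0$, then (7) gives $G_{ij}G_{ji}\ge g(y_i,y_j)^2$. If, say, $a_{ij}>0$, then $G_{ij}\ge e^{-(1+h)}e^h=1/e$. So (6) applies to each part with $b=1/e$.

(b) Split the indices into $O(R)$ parts by $\lfloor\log Z_i\rfloor$. Let $\bar y_i$ be the nearest point to $y_i$ in $\mathbb B_{\sqrt{R/2}}$. By (7) and $r_i\ge0$, we have $r_i\ge2(\|y_i\|^2-\|\bar y_i\|^2)$. The projection is odd and 1-Lipschitz, so $\|\bar y_i+\bar y_j\|\le\|y_i+y_j\|$. The parallelogram law now gives
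$$\|y_i-y_j\|^2-\|\bar y_i-\bar y_j\|^2\le r_i+r_j.$$
Thus $\max\{a_{ij},a_{ji}\}\ge-\|\bar y_i-\bar y_j\|^2/2$. As $\phi(r_i)\le1+R$, (6) applies to each part with $b=1/(e(1+R))$.

(c) Cover $\mathbb B_{\sqrt R}$ by at most $(25R/h)^{d/2}$ balls of radius $\sqrt h/2$. Split the indices by a ball containing $y_i$ and by $\lfloor\log Z_i\rfloor$. Within a part, (7) gives $\max\{a_{ij},a_{ji}\}\ge h/2$, so $\Gamma_{ij}\ge h/(2eR)$. By (5), each part contributes $O(R/h)$. ∎

The next lemma replaces the factors of $R$ by factors of $d$. Put $\theta=1/(50d)$ and $h_0=\theta^{-2}$. Call a configuration *balanced* if all $\|p_i\|$ and $\|x_i\|$ lie in $[(1-\theta)\sqrt R,\sqrt R]$.

**Lemma 10 (Thin discs).** In a balanced configuration, if $h_0\le h\le\theta R$, then
$$s(\{i:h/2\le|r_i|\le h\})=O(dK),\qquad s(\{i:|r_i|\le h_0\})=O(d^3K).$$

*Proof.* We consider only indices with $|r_i|\le h$, taking $h=h_0$ for the second bound. Note that $\theta\le1/100$ and $\sqrt h\ge50d\ge100$.

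**Step 1: shifted midpoints.** By the intermediate value theorem, we can write $p_i=\lambda_i\tilde p_i$ and $x_i=\mu_i\tilde x_i$ with $\lambda_i,\mu_i\in[1-\theta,1]$ and
$$\|\tilde p_i\|^2=R-8h(1-\lambda_i),\qquad \|\tilde x_i\|^2=R-8h(1-\mu_i).\tag{8}$$
Let $\tilde y_i=(\tilde p_i+\tilde x_i)/2$. Then
$$\big|\|\tilde y_i\|^2-R/2\big|\le4h\theta+\frac{h}{2(1-\theta)^2}\le h.$$
Choose a two-dimensional subspace $V_i$ containing $p_i$ and $x_i$, and define the disc
$$U_i=\{\tilde y_i+\delta'+\delta'':\ \delta'\in V_i,\ \delta''\perp V_i,\ \|\delta'\|^2\le h/R,\ \|\delta''\|^2\le d\}.$$
If $\omega=\tilde y_i+\delta\in U_i$, then
$$|\delta^T\tilde p_i|,\ |\delta^T\tilde x_i|\le\sqrt h,\qquad \|\delta\|^2\le2d,\qquad \big|\|\omega\|^2-R/2\big|\le2h.\tag{9}$$

**Step 2: intersecting discs.** We claim that if $U_i\cap U_j\ne\emptyset$, there are numbers $a'_{ij}\le a_{ij}$ and $a'_{ji}\le a_{ji}$ with
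$$a'_{ij}+a'_{ji}\ge r_i+r_j-\|\tilde y_i-\tilde y_j\|^2-20,\tag{10}$$
$$|a'_{ij}-r_j|\le h/4,\qquad |a'_{ji}-r_i|\le h/4.\tag{11}$$

Fix $\omega\in U_i\cap U_j$. For $k,l\in\{i,j\}$, put $\delta_k=\omega-\tilde y_k$ and
$$E_{kl}=\tfrac12\|\tilde x_k+\tilde p_l-2\omega\|^2,\quad \xi_k=\|\omega\|^2-\tfrac12\|2\omega-\tilde x_k\|^2,\quad \eta_l=\|\omega\|^2-\tfrac12\|2\omega-\tilde p_l\|^2.$$
Expanding the squares gives $\tilde x_k^T\tilde p_l=\xi_k+\eta_l+E_{kl}$. Since $E_{kk}=2\|\delta_k\|^2\le4d$, we have $|\xi_k+\eta_k|\le2h$.

Let $\bar E_{kl}=\min\{E_{kl},8d\}$. Then
$$\bar E_{ij}+\bar E_{ji}\ge E_{ii}+E_{jj}-\|\tilde y_i-\tilde y_j\|^2.\tag{12}$$
Indeed, without truncation this is the first inequality of (7) for the vectors $\tilde p,\tilde x$. If a term is truncated, the left side is at least $8d\ge E_{ii}+E_{jj}$.

Define
$$B_{kl}=\mu_k\lambda_l(\xi_k+\eta_l),\qquad a'_{kl}=B_{kl}+\bar E_{kl}-1.$$
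We have $a_{kl}=B_{kl}+\mu_k\lambda_lE_{kl}$ and $16d\theta\le1$. Hence $a'_{kl}\le a_{kl}$ and $r_k\le B_{kk}+E_{kk}$.

Write $\Delta$ for the value at $i$ minus the value at $j$. Since $2\omega-\tilde x_k=\tilde p_k+2\delta_k$, equation (8) gives
$$\xi_k=\|\omega\|^2-R/2+4h(1-\lambda_k)-2\delta_k^T\tilde p_k-2\|\delta_k\|^2.$$
By (9), the last two terms total at most $3\sqrt h$ in absolute value. The same computation applies to $\eta_k$, so
$$|\Delta\xi+4h\Delta\lambda|\le6\sqrt h,\qquad |\Delta\eta+4h\Delta\mu|\le6\sqrt h.\tag{13}$$
Using (13), $\frac12\le\lambda_i,\mu_i\le1$ and $|\xi_j+\eta_j|\le2h$, we obtain
$$\begin{aligned}
B_{ii}+B_{jj}-B_{ij}-B_{ji}&=\mu_i\,\Delta\xi\,\Delta\lambda+\lambda_i\,\Delta\eta\,\Delta\mu+(\xi_j+\eta_j)\,\Delta\lambda\,\Delta\mu\\
&\le-h\big((\Delta\lambda)^2+(\Delta\mu)^2\big)+6\sqrt h\,\big(|\Delta\lambda|+|\Delta\mu|\big)\le18.
\end{aligned}$$
Together with (12), this proves (10).

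Next, $B_{ij}-B_{jj}=\lambda_j\big(\mu_i\Delta\xi+(\xi_j+\eta_j)\Delta\mu\big)$. Therefore
$$|a'_{ij}-r_j|\le6h\theta+6\sqrt h+8d+1\le h/4.$$
Exchanging $i$ and $j$ completes the proof of (11).

**Step 3: a volume bound.** Suppose that $\Gamma_{ij}\ge b\,g(\tilde y_i,\tilde y_j)$ for all $i,j\in I$ whose discs intersect. We claim that
$$s(I)=O(dK/b).\tag{14}$$
Let $f_i(\omega)=e^{-\|\omega-\tilde y_i\|^2}\mathbf 1_{U_i}(\omega)$. Integrating separately over $V_i$ and $V_i^\perp$, with Markov's inequality on the latter, gives
$$\int f_i\ge\frac{\pi^{d/2}h}{2eR}.$$
With $c=(\tilde y_i+\tilde y_j)/2$, the same splitting gives
$$\int f_if_j\le g(\tilde y_i,\tilde y_j)\int_{U_i}e^{-2\|\omega-c\|^2}d\omega\le\frac{2h}R\Big(\frac\pi2\Big)^{d/2}g(\tilde y_i,\tilde y_j).$$
The left side vanishes if the discs are disjoint.

The ball $\mathbb B_{\sqrt{R/2}}$ has volume at most $(\pi eR/d)^{d/2}\le(2\pi)^{d/2}K$, by (2). All discs lie in the shell in (9). Since $h\le R/(50d)$, that shell has volume $O(dh/R)(2\pi)^{d/2}K$. Applying Cauchy–Schwarz to $\sum_{i\in I}s_if_i$ on the shell, and then (5), we get
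$$\Big(s(I)\frac{\pi^{d/2}h}{2eR}\Big)^2\le O\Big(\frac{dh}R\Big)(2\pi)^{d/2}K\cdot\frac{2h}R\Big(\frac\pi2\Big)^{d/2}\cdot\frac{2s(I)}b.$$
This is (14).

**Step 4: three ranges.** Let the discs of $i$ and $j$ intersect.

If $r_i,r_j\in[-h,-h/2]$, then $a'_{ij},a'_{ji}<0$ by (11). Hence $\phi(a_{ij})\phi(a_{ji})\ge e^{a'_{ij}+a'_{ji}}$, and (10) gives $\Gamma_{ij}\ge e^{-10}g(\tilde y_i,\tilde y_j)$.

If $r_i,r_j\in[h/2,h]$, then $a_{ij},a_{ji}\ge h/4$ by (11). Hence $G_{ij}G_{ji}\ge1/16$ and $\Gamma_{ij}\ge1/4$. Applying (14) to these two ranges proves the first bound.

For $|r_i|\le h=h_0$, split the indices into $h_0$ parts by $\lfloor\log Z_i\rfloor\bmod h_0$. By regularity,
$$G_{ij}\ge(Z_j/Z_i)\min\{1,e^{a'_{ij}-r_j}\}.$$
Take $i,j$ in one part. If the two floors are equal, (10) gives $\Gamma_{ij}\ge e^{-11}g(\tilde y_i,\tilde y_j)$. Otherwise, say $Z_j/Z_i\ge e^{h_0-1}$, and then (11) gives $G_{ij}\ge1$. So (14) applies to each of the $h_0=O(d^2)$ parts. ∎

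**Balanced configurations.** These satisfy
$$\sum_is_i=O\big((d^6+d\log R)K\big).\tag{15}$$
If $R<\theta^{-3}$, this follows from Lemma 9. Otherwise, let $h_*$ be the largest number of the form $2^kh_0$ not exceeding $\theta R$, so that $R/h_*\le100d$. There are three contributions:

- By Lemma 10, the indices with $|r_i|\le h_*$ contribute $O((d^3+d\log R)K)$.
- By Lemma 9(a), those with $r_i\le-h_*$ contribute $O(dK)$.
- By Lemma 9(c), those with $r_i\ge h_*$ contribute $O(Rd(2500d)^{d/2})$. This is $O(d^3K)$, because $K\ge(R/d)^{d/2}\ge(R/d)(2500d)^{d/2-1}$.

**General configurations.** If $R\le d$, Lemma 9 and (3) give $\sum_is_i=O(KL^2)$. Suppose then that $R>d$, so that $d=O(L)$.

Deleting indices can only increase the remaining $s_i$. We may therefore partition the indices and treat each part as a configuration of its own. A part in which all $|a_{ij}|\le1$ contributes at most $e^2$. This handles the indices with $\|p_i\|\le R^{-1/2}$, and then those with $\|x_i\|\le R^{-1/2}$.

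Split the rest into $O((d\log R)^2)=O(L^4)$ parts, in each of which
$$\|p_i\|\in[(1-\theta)\alpha',\alpha'],\qquad \|x_i\|\in[(1-\theta)\beta',\beta']$$
for some $\alpha',\beta'\le\sqrt R$. A part with $\alpha'\beta'\le1$ contributes at most $e^2$. Any other part becomes balanced after reciprocal rescaling, with parameter $\alpha'\beta'\le R$. By (15) and monotonicity of $K_d$, it contributes $O(KL^6)$. The total is $O(KL^{10})$. ∎

### A.4 Proof of Theorem 4: Sampling

The following argument is standard; its last step is the self-bounding device of Rudelson (1999). We use symmetrization and two results from Ledoux and Talagrand (1991).

- *Dudley's bound.* Let $W\subset\mathbb R^m$ have Euclidean covering numbers $N_W(t)$, let $v_0\in W$, and let $\zeta$ be a uniform sign vector. Then $\mathbb E\sup_{v\in W}|\zeta^Tv|\le\|v_0\|+O\big(\int_0^\infty\sqrt{\log N_W(t)}\,dt\big)$.
- *Dual Sudakov.* For any seminorm, the Euclidean unit ball is covered by $\exp(O(M^2/t^2))$ seminorm balls of radius $t$. Here $M$ is the expected seminorm of a standard Gaussian vector.

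**Lemma 11.** Let $\phi$ be regular, and let the total sensitivity be at most $S$. There is an absolute constant $c$ such that Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1/2$ whenever
$$m\ge cSJ^2/\varepsilon^2,\qquad J^2=\min\{d\log(2R),\ R^2\log^3(2m)\}.$$

*Proof.* The function $F_x(p)=w(p)\phi(p^Tx)/(\mathrm{pr}(p)z(x))$ takes values in $(0,S]$ and has mean 1. For the sample $p_1,\dots,p_m$, let
$$X=\sup_x\Big|\frac1m\sum_lF_x(p_l)-1\Big|.$$
This is the relative error of the output. Fix the sample, and define
$$\varrho(x,x')=\max_l|p_l^T(x-x')|+|\log z(x)-\log z(x')|.$$
By regularity, $|F_x-F_{x'}|\le\max\{F_x,F_{x'}\}\min\{1,\varrho(x,x')\}$ on the sample. The vectors $(F_x(p_l))_l$ therefore have norm at most $\sqrt{Sm(1+X)}$, and their pairwise distances are at most $\sqrt{2Sm(1+X)}\min\{1,\varrho\}$.

For $t\le1$, the logarithm of the $\varrho$-covering number $N(t)$ of the input ball is bounded by each of
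$$d\log(1+4R/t),\qquad O\big(m\log(2R/t)\big),\qquad O\big(R^2t^{-2}\log(2m)\big).$$
The first is the volume bound, since $\varrho\le2\sqrt R\|x-x'\|$. The second uses a grid for the $m+1$ quantities that define $\varrho$. The third uses dual Sudakov with $M\le\sqrt{2R\log(2m)}$, together with a grid for $\log z$.

Using either the first bound throughout, or the second below $t=1/m$ and the third above it, we get $\int_0^1\sqrt{\log N(t)}\,dt=O(J)$. Symmetrization, Dudley's bound and Jensen's inequality now give
$$\mathbb EX\le O\big(J\sqrt{S/m}\big)\sqrt{1+\mathbb EX}.$$
For large $c$ this forces $\mathbb EX\le\varepsilon/2$, and Markov's inequality finishes the proof. ∎

If $R>d$, use $S=O(KL^{10})$ and $J^2=O(L^2)$. If $R\le d$, use $S=O(KL^2)$ and $J^2=O(L^2\log^3(2m))$, where $\log m=O(L+\log(1/\varepsilon))$. In both cases the sample size in Theorem 4 suffices. ∎

### A.5 Proof of Theorem 5

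**Lower bound.** Let $r$ attain $D$, and let $n=1+\lfloor\gamma D\rfloor$, with $\gamma=(1-\varepsilon)/2$. For orthonormal $e_0,\dots,e_n$ and $1\le i\le n$, set
$$p_i=\sqrt{\tfrac{R+r}2}\,e_i+\sqrt{\tfrac{R-r}2}\,e_0,\qquad x_i=\sqrt{\tfrac{R+r}2}\,e_i-\sqrt{\tfrac{R-r}2}\,e_0.$$
Then $p_i^Tx_i=r$, and $p_j^Tx_i=(r-R)/2$ for $j\ne i$. Lemma 8 applies with unit weights.

**Upper bound.** Inequalities (5) and (7) hold for every regular $\phi$. Split a configuration into $O(R^2)$ parts, in each of which $\lfloor\log Z_i\rfloor$ is constant and $r_i\in[r,r+1]$ for some $|r|\le R$. Within a part $I$, (7) gives
$$\max\{a_{ij},a_{ji}\}\ge(r-R)/2+y_i^Ty_j.$$
Hence $\Gamma_{ij}\ge e^{-3}/D$ whenever $y_i^Ty_j\ge-1$.

Draw $i,j\in I$ independently, with probabilities proportional to the $s_i$. Then $\mathbb E\,y_i^Ty_j=\|\mathbb Ey_i\|^2\ge0$ and $y_i^Ty_j\le R$. It follows that $\Pr[y_i^Ty_j\ge-1]\ge1/(R+1)$, and (5) gives $s(I)\le2e^3(R+1)D$.

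The total sensitivity is thus $O(R^3D)$. Since $D\le e^R$, Lemma 11 gives the stated size. ∎

### A.6 The Exponential Entry of Table 1

Replacing $x$ by $-x$, take $\phi(v)=e^v$. There is no bend, so (7) gives $\Gamma_{ij}\ge g(y_i,y_j)$ for all pairs, with $y_i\in\mathbb B_{\sqrt R}$. By (5) and Lemma 7, the total sensitivity is at most $2K_d(R)$, and Lemma 11 applies. For the lower bound, repeat Appendix A.2 with $o=0$, $A=1$ and the measure from Lemma 7 on $\mathbb B_{\sqrt R}\subset\mathbb R^d$. ∎
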